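# How Much Is a Reuse Window Worth? Sharp Limits on the Effective Sample Size of Past Data in PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-reuse variants of Proximal Policy Optimization (PPO) keep the last $\omega$ batches and combine them with vanilla or *balance heuristic* (BH) importance weights. In experiments, the gain levels off as $\omega$ grows. We determine how much a trust region between consecutive policies can guarantee, measuring a window by its *effective sample size* (ESS) in batches.

For one-step problems with consecutive policy ratios in $[1-\epsilon,1+\epsilon]$, we compute the exact worst case of both weightings for every $\omega$. Under the BH it increases to a limit within $3$ of $1/(\epsilon\ln 2)$, while under vanilla weights it eventually decays exponentially. Greedy updates attain this worst case on every bandit whose mean reward has an atomless law. For policies fixed independently of the data, arbitrary bounded rewards and large batches, no estimator improves on the BH in the minimax sense.

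For any $K$ distributions whose consecutive KL divergences average $\kappa$, we show that the mean reciprocal ESS of the BH is at most $1/\omega+\sqrt{2\kappa}+(1+\ln K)/K$, and that the constant $\sqrt2$ is optimal. Finally, with the ratio constraint in every state of a horizon-$T$ problem, we find the exact worst case as $T\to\infty$ with $\omega$ and $\epsilon\sqrt T$ fixed. In the same setting, *per-step* BH weights have worst-case ESS $\Theta(\min\{\omega,1/(\omega\epsilon^2)\})$ over all horizons.

## 1 Introduction

Trust region methods such as TRPO [1] and PPO [2] change the policy slowly, so a batch remains informative after the iteration that produced it. Queeney et al. [3] exploit this by mixing recent batches, choosing the mixture to trade sample size against step size. Montenegro et al. [4] isolate the effect of reuse through two variants, $\omega$PPO-U and $\omega$PPO-BH. These weight a window of $\omega$ batches with vanilla importance weights and with a per-step form of the balance heuristic [5], respectively. Their improvement bounds ask the policies in the window to stay close. Their experiments show diminishing returns beyond moderate windows, and a higher effective sample size [6] under the BH. The ESS has also been used to control updates in language model training [7].

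The bounds of [4] concern exact expectations, so they account for the cost of a window but not for its benefit. Existing results on the benefit leave a gap. Kallus et al. [8] derive the efficiency bound for several given logging policies, without relating it to a trust region. Papini et al. [9] bound the second moment of the BH by a harmonic mean of pairwise second moments. Under a ratio constraint this gives a guarantee of order $1/\epsilon$ batches, without a converse. Under a KL constraint it guarantees only one batch. The potential lemma of Xie et al. [10] covers the KL case but loses a logarithmic factor. Montenegro et al. [11] obtain a gain linear in $\omega$ for policy gradients, assuming that the importance weights have bounded variance. We are not aware of a result that identifies what a window is worth when only *consecutive* policies are close.

**Original Contribution.** We answer this question with matching guarantees and examples.

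- **Clipped Updates.** For one-step problems under a hard ratio constraint, we give the exact worst-case ESS of both weightings. Conversely, any policy sequence that improves an atomless reward distribution at least as fast as greedy clipped steps has at most this ESS. At $\epsilon=0.2$, its entire history is worth at most about $8.1$ batches (Section 3.1).
- **KL-Bounded Updates.** We prove an assumption-free inequality for the ESS of the BH, averaged over a run. Over long runs with unlimited windows, the worst-case harmonic mean of the ESS lies between $1/\sqrt{2\kappa}$ and $1/\sqrt{2\kappa}+3$ (Section 3.2).
- **Multi-Step Problems.** With the ratio constraint in every state, we identify the long-horizon worst case for trajectory weights. We also show that the worst-case ESS of the per-step weights of $\omega$PPO-BH decays like $1/(\omega\epsilon^2)$ once $\omega>1/\epsilon$ (Section 3.3).

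All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Measures are upper case and their densities lower case. We write $x^+=\max\{x,0\}$, and use $0/0=0$ and $x/0=\infty$ for $x>0$. The standard normal density and distribution function are $\phi$ and $\Phi$. Throughout, $\epsilon\in(0,1)$.

**Markov Decision Processes.** We consider undiscounted Markov decision processes (MDPs) with finite horizon $T$ and possibly random rewards. The policy of iteration $k$ is $\pi_k$, and $J(\pi)$ is the expected return of $\pi$. Each iteration collects a batch of $D$ independent trajectories.

**Windows and Effective Sample Size.** A *window* is a tuple $(Q_0,\dots,Q_{\omega-1})$ of distributions on a space $\mathcal X$, indexed by age. In an MDP, $Q_i$ is the trajectory law of $\pi_{k-i}$. Let $W=\sum_iQ_i$. A sample of age $i$ has vanilla weight $q_0/q_i$ and BH weight $\omega q_0/w$. Neither depends on the transition model, and for $T=1$ they are the weights of [4] at the start of an iteration. We define $N^{\mathrm U}$ and $N^{\mathrm{BH}}$ by

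$$
\frac1{N^{\mathrm U}}=\frac1{\omega^2}\sum_{i=0}^{\omega-1}\int\frac{q_0^2}{q_i},
\qquad
\frac1{N^{\mathrm{BH}}}=\int\frac{q_0^2}{w}.
$$

These are the population ESS of the pooled buffer, in batches. Both equal $\omega$ when the policy does not move. The diagnostic of [4] is the empirical analogue, computed separately for each age.

**Statistical Meaning.** The quantity $N^{\mathrm{BH}}$ limits every estimator. Suppose that each sample $X$ comes with a return $Y\in[-1,1]$, whose conditional law is unknown and common to all batches. For a known $h:\mathcal X\to\{-1,1\}$, let $\Delta=\mathbb E_{Q_0}[h(X)Y]$. If $h\equiv1$, this is the current expected return. If $\mathbb E_{Q_0}h=0$, then $\epsilon\Delta$ is the improvement obtained by moving to the density $(1+\epsilon h)q_0$. The following is a finite-sample counterpart of the efficiency bound in [8], obtained by a standard argument.

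**Proposition 1.** *Fix a window and draw $D$ independent samples from each $Q_i$. With $N=N^{\mathrm{BH}}$,*

$$
\frac1{ND}\Big(1+4\sqrt{N/D}\Big)^{-2}\le\inf_{\widehat\Delta}\ \sup_{\text{laws of }Y\mid X}\mathbb E\big(\widehat\Delta-\Delta\big)^2\le\frac1{ND}.
$$

*The BH estimator achieves the upper bound.*

The infimum includes biased estimators, learned critics and re-evaluated advantages. Proposition 1 needs policies that are fixed independently of the samples. The ESS inequalities below are deterministic, so they hold for each realized policy sequence that meets their hypotheses, however it was produced.

## 3 The Value of a Reuse Window

We first treat PPO's ratio constraint, then KL divergences, and finally the effect of the horizon.

### 3.1 Windows of Clipped Updates

A window is *$\epsilon$-clipped* if

$$
(1-\epsilon)q_{i+1}\le q_i\le(1+\epsilon)q_{i+1}\qquad\text{for all }i<\omega-1.
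$$

Consider a bandit with bounded mean reward $R$, whose law under the present policy is atomless. The *greedy step* maximizes expected reward under this constraint. It multiplies the density by $1+\epsilon$ above the median of $R$ and by $1-\epsilon$ below it. Hence it maps each tail probability $y$ of $R$ to

$$
f(y)=y+\epsilon\min\{y,1-y\}.
$$

Let $\nu_0=(1+\epsilon)/2$, let $\nu_m=\epsilon(1-\epsilon)^m/2$ for $m\ge1$, and let $\rho_{i,m}=(1-\epsilon)^{-\min\{i,m\}}(1+\epsilon)^{-(i-m)^+}$. Define

$$
\frac1{N_\star^{\mathrm{BH}}}=\sum_{m=0}^\infty\frac{\nu_m}{\sum_{i=0}^{\omega-1}\rho_{i,m}},
\qquad
\frac1{N_\star^{\mathrm U}}=\frac1{\omega^2}\sum_{i=0}^{\omega-1}\frac{2(1+\epsilon)^i+(1-\epsilon)^{2i+1}}{3-\epsilon}.
$$

**Theorem 1.** *For every $\omega\ge1$ and $\epsilon\in(0,1)$:*

1. *Every $\epsilon$-clipped window has $N^{\mathrm{BH}}\ge N_\star^{\mathrm{BH}}$ and $N^{\mathrm U}\ge N_\star^{\mathrm U}$.*
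2. *Consider any window, clipped or not. Suppose that some $R:\mathcal X\to\mathbb R$ has an atomless law under $Q_0$ and satisfies $Q_i(R>c)\ge f(Q_{i+1}(R>c))$ for all $c\in\mathbb R$ and $i<\omega-1$. Then $N^{\mathrm{BH}}\le N_\star^{\mathrm{BH}}$ and $N^{\mathrm U}\le N_\star^{\mathrm U}$.*
3. *$N_\star^{\mathrm{BH}}$ increases with $\omega$, and*

$$
\frac1{\epsilon\ln2}\le\lim_{\omega\to\infty}N_\star^{\mathrm{BH}}\le\frac1{\epsilon\ln2}+3 .
$$

| $\omega$ | 2 | 4 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|
| $N_\star^{\mathrm{BH}}$ | 1.98 | 3.71 | 5.99 | 7.62 | 8.10 |
| $N_\star^{\mathrm U}$ | 1.96 | 3.56 | 5.10 | 4.05 | 0 |

*Table 1: Worst-case ESS in batches at $\epsilon=0.2$, rounded.*

We make three observations. First, greedy steps satisfy the hypotheses of both parts 1 and 2, so they attain the worst case on every bandit with an atomless reward law. Part 2 also shows that a larger ESS requires falling behind the greedy step at some quantile. By Proposition 1, a better estimator does not avoid this trade-off when $D$ is large.

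Second, the two weightings in Table 1 differ by less than $5\%$ for $\omega\le4$ and separate only for larger windows. This is consistent with the lack of a clear winner in [4], although our results do not predict final returns.

Third, the proof borrows from differential privacy. It combines the group privacy argument for trade-off functions [12] with Blackwell's comparison of experiments [13]. The extremal sequence is an asymmetric analogue of a canonical noise distribution [14]. The key point for reuse is that the same level sets of $R$ are extremal for all ages at once, and therefore also for their mixture.

### 3.2 Windows of KL-Bounded Updates

The clipped loss does not enforce a hard ratio constraint [15]. Moreover, the variants of [4] center the clipping range at past policies or at their mixture. The next result needs no constraint, and so applies to the policy sequences of these algorithms as well.

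**Theorem 2.** *Let $P_1,\dots,P_K$ be any distributions, and let $\kappa=\frac1K\sum_{k=2}^KD_{\mathrm{KL}}(P_{k-1}\|P_k)$. Let $N_k$ be the value of $N^{\mathrm{BH}}$ for the window of the $\min\{k,\omega\}$ most recent distributions at iteration $k$. Then*

$$
\frac1K\sum_{k=1}^K\frac1{N_k}\le\frac1\omega+\sqrt{2\kappa}+\frac{1+\ln K}{K}.
$$

*Conversely, for every $\kappa_0>0$ there are Gaussians $P_1,P_2,\dots$ on $\mathbb R^2$ with $D_{\mathrm{KL}}(P_{k-1}\|P_k)=\kappa_0$ and $N_k\le1/\sqrt{2\kappa_0}+3$ for all $k$ and $\omega$.*

First, no term of the bound can be multiplied by a constant smaller than one. The Gaussian example shows this for the middle term. A constant sequence, for which $N_k=\min\{k,\omega\}$, shows it for the other two. For trajectory laws, $\kappa$ averages the expected sum of per-state KL divergences under the old policy, which is the quantity that TRPO constrains, up to normalization.

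Second, pairwise comparisons cannot give this result. The bound of [9] reads $N^{\mathrm{BH}}\ge\sum_i(\int q_0^2/q_i)^{-1}$. Suppose that each update rescales the distribution by $e^{-\kappa_0}$ and puts the remaining mass on a new point. Each KL divergence is then $\kappa_0$, but the pairwise bound equals $1$. The lemma of [10], combined with Pinsker's inequality, gives $O((\sqrt\kappa+1/K)\ln K)$ for unlimited windows. Theorem 2 removes the logarithm from the leading term and finds its optimal constant.

Third, total variation, in which the penalties of [4] are stated, does not suffice for a linear bound. If $P_k$ is uniform on $[k/n,1+k/n]$, consecutive distances are $1/n$, while $1/N_k=\frac1n\sum_{j=1}^n\frac1j$ for $k,\omega\ge n$.

### 3.3 Multi-Step Problems

Call $\pi_k,\dots,\pi_{k-\omega+1}$ *statewise $\epsilon$-clipped* if their action distributions form an $\epsilon$-clipped window in every state.

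**Theorem 3.** *Fix $\omega\ge1$ and $v>0$, and set $\epsilon=v/\sqrt T$. Let $N(T)$ be the infimum of $N^{\mathrm{BH}}$ over all MDPs of horizon $T$ and all statewise $\epsilon$-clipped policies. Then*

$$
\lim_{T\to\infty}\frac1{N(T)}=\Gamma(\omega,v):=\int_{\mathbb R}\frac{\phi(z)^2}{\sum_{i=0}^{\omega-1}\phi(z-iv)}\,dz .
$$

*The limit is attained on MDPs with two actions, $O(T^2)$ states and known deterministic transitions. On these MDPs, $\epsilon^2$ times the lower bound of Proposition 1 holds for estimating $J(\pi)-J(\pi_k)$, for an explicit $\pi$ in the clipping range of $\pi_k$ and an unknown final reward.*

Since $v\sum_{i\ge0}\phi(z-iv)\le\Phi(z)+v\phi(0)$ and $\int\phi^2/\Phi\approx0.903$, the limiting value $1/\Gamma$ is at most $(1.11+o(1))/v$ as $v\to0$, uniformly in $\omega$. It tends to one batch as $v\to\infty$. Yet all per-step ratios in the example tend to $1$ as $T\to\infty$. A per-step diagnostic can therefore report nearly $\omega$ batches when the window is worth about one for estimating the true improvement.

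We now turn to the per-step weights themselves. Let $d_i$ be the normalized state occupancy of $\pi_{k-i}$. The weight of $\omega$PPO-BH at the start of an iteration is $\omega\beta$, and its pooled ESS is $N^{\mathrm{step}}$, where

$$
\beta(s,a)=\frac{\pi_k(a|s)}{\sum_{j=0}^{\omega-1}\pi_{k-j}(a|s)},\qquad
M_l=\sum_{i=0}^{\omega-1}\mathbb E_{s\sim d_i,\,a\sim\pi_{k-i}}\big[\beta^l\big],\qquad
N^{\mathrm{step}}=\frac{M_1^2}{M_2}.
$$

**Theorem 4.** *In every MDP, statewise $\epsilon$-clipped policies satisfy*

$$
N^{\mathrm{step}}\ge e^{-2}\min\{\omega,1/(\omega\epsilon^2)\}.
$$

*For every $\omega$ and $\epsilon$, there are a finite two-action MDP and statewise $\epsilon$-clipped policies with $N^{\mathrm{step}}\le10^4\min\{\omega,1/(\omega\epsilon^2)\}$.*

For vanilla per-step weights, the pairwise bound behind Theorem 1 applies state by state. Their worst-case pooled ESS is therefore $N_\star^{\mathrm U}$ at every horizon. The per-step BH thus replaces an exponential decay in $\omega$ with a polynomial one. It does not retain the saturation of Theorem 1, because the mixture of policies ignores which policy visits which state. The same mismatch produces the occupancy penalty in the BH improvement bound of [4].

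## 4 Conclusion

We determined how much data a reuse window is guaranteed to be worth under a trust region. For an unlimited window under the BH, the answer is $1/(\epsilon\ln2)$ batches under a one-step ratio constraint, and $1/\sqrt{2\kappa}$ in long-run harmonic mean under a KL constraint, both up to an additive $3$. For fixed policies and large batches, no estimator does better in the minimax sense. Long horizons reduce the value further, and the worst-case ESS of both per-step weightings of [4] vanishes as the window grows.

Our lower bounds do not exclude gains from structured reward models. The exact worst case at a fixed horizon $T>1$ remains open.

## References

[1] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.

[2] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

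[3] J. Queeney, I. Paschalidis, C. Cassandras. Generalized proximal policy optimization with sample reuse. NeurIPS, 2021.

[4] A. Montenegro, R. Venturelli, M. Mussi, M. Papini, A. M. Metelli. Reusing past samples in proximal policy optimization: When and how does it help? arXiv:2610.01399, 2026.

[5] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

[6] A. Kong. A note on importance sampling using standardized weights. Technical report, University of Chicago, 1992.

[7] R. Fakoor, M. Aubry, N. Stranges, A. Smola. Let the batch decide, on- or off-policy: Effective sample size for RL post-training. arXiv:2605.12380, 2026.

[8] N. Kallus, Y. Saito, M. Uehara. Optimal off-policy evaluation from multiple logging policies. ICML, 2021.

[9] M. Papini, A. M. Metelli, L. Lupo, M. Restelli. Optimistic policy optimization via multiple importance sampling. ICML, 2019.

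[10] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[11] A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. ICML, 2026.

[12] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[13] D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.

[14] J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. Ann. Statist., 2023.

[15] Y. Wang, H. He, X. Tan. Truly proximal policy optimization. UAI, 2019.

[16] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[17] C. Dellacherie, P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

[18] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.

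## A Proofs

We begin with the form of Blackwell's comparison [13] that we need.

**Lemma A.1.** *Let $P$ be a distribution and $W$ a finite measure. Let $G:[0,1]\to\mathbb R$ be continuous, increasing and convex, with $G(0)=0$. Put $I(G)=\int_0^1du/G'(u)$.*

*(a) If $W(B)\ge G(P(B))$ for all events $B$, then $\int p^2/w\le I(G)$.*

*(b) If $w\ge p$ and $W(B)\ge G(P(B))-\delta$ for all $B$, then $\int p^2/w\le I(G)+\delta$.*

*(c) If each $u\in(0,1)$ admits a $B$ with $P(B)=u$ and $W(B)\le G(u)$, then $\int p^2/w\ge I(G)$.*

*Proof.* For $t>0$ we have

$$
\int(p-tw)^+=\sup_B\{P(B)-tW(B)\},\qquad
\int_0^1(1-tG'(u))^+du=\sup_{0<u<1}\{u-tG(u)\},
$$

where the second identity holds because $G'$ is nondecreasing. Over $t\in(0,\infty)$, the left sides integrate to $\frac12\int p^2/w$ and $\frac12I(G)$. Comparing the suprema proves (a) and (c). In (b), the first supremum vanishes for $t\ge1$, and it exceeds the second by at most $t\delta$ for $t<1$. ∎

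### Proof of Proposition 1

Let $\alpha=q_0/w\in[0,1]$ and $V=1/N$, so that $\int q_0\alpha=\int w\alpha^2=V$. The BH estimator is $\frac1D\sum\alpha(X)h(X)Y$, summed over all samples. It is unbiased because $w\alpha=q_0$, and its variance is at most $V/D$.

For the lower bound, let $Y\in\{-1,1\}$ have conditional mean $\tau h(X)\alpha(X)$, where $|\tau|\le\tau_0<1$. Then $\Delta=\tau V$. The Fisher information of the data about $\tau$ is

$$
D\int\frac{w\alpha^2}{1-\tau^2\alpha^2}\le\frac{DV}{1-\tau_0^2}.
$$

The van Trees inequality [16] bounds the Bayes risk for $\tau$ from below by the reciprocal of the mean information of the data plus the information of the prior. The squared-cosine prior on $[-\tau_0,\tau_0]$ has information less than $16/\tau_0^2$. Taking $\tau_0^2=4/(4+\sqrt{DV})$ makes the total at most $(\sqrt{DV}+4)^2$. The risk for $\Delta$ is therefore at least $V^2/(\sqrt{DV}+4)^2$, as claimed. ∎

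### Proof of Theorem 1

*The Extremal Curve.* Let $b=1-\epsilon$ and $g=f^{-1}$. Then $g(u)=u/(1+\epsilon)$ on $E_0=[0,\nu_0]$, and $1-g(u)=(1-u)/b$ on $[\nu_0,1]$. The function $g$ is increasing and convex, and so are its iterates $g^i$ and their sum $G=\sum_{i=0}^{\omega-1}g^i$.

For $m\ge1$, let $E_m=[1-b^m/2,\,1-b^{m+1}/2]$. The intervals $E_0,E_1,\dots$ tile $[0,1)$ and have lengths $\nu_m$. The map $g$ sends $E_m$ into $E_{m-1}$ with slope $1/b$, and $E_0$ into itself with slope $1/(1+\epsilon)$. Hence $g^i$ has slope $\rho_{i,m}$ on $E_m$, which gives $I(G)=1/N_\star^{\mathrm{BH}}$. Separating $m=0$, $1\le m\le i$ and $m>i$, we also get

$$
I(g^i)=\frac{(1+\epsilon)^{i+1}}2+\frac\epsilon2\sum_{m=1}^ib^{2m}(1+\epsilon)^{i-m}+\frac{b^{2i+1}}2=\frac{2(1+\epsilon)^i+b^{2i+1}}{3-\epsilon}.
$$

The geometric sum is evaluated using $1+\epsilon-b^2=\epsilon(3-\epsilon)$.

*Part 1.* Apply the upper ratio bound to an event $B$ and the lower ratio bound to its complement. This gives $Q_i(B)\le f(Q_{i+1}(B))$. By induction, $Q_i(B)\ge g^i(Q_0(B))$, and so $W(B)\ge G(Q_0(B))$. Lemma A.1(a) with $P=Q_0$ yields $\int q_0^2/q_i\le I(g^i)$ and $\int q_0^2/w\le I(G)$.

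*Part 2.* Given $u\in(0,1)$, choose $B=\{R>c\}$ with $Q_0(B)=u$. The hypothesis gives $Q_i(B)\le g^i(u)$ for every $i$, and so $W(B)\le G(u)$. Lemma A.1(c) reverses both inequalities of part 1.

*Part 3.* Monotonicity follows from the definition. Let $V=\lim_{\omega\to\infty}1/N_\star^{\mathrm{BH}}$. Since $\sum_{i\ge0}\rho_{i,m}=(2b^{-m}-b)/\epsilon$, we have

$$
V=\frac\epsilon2+\frac\epsilon2\sum_{m\ge1}\frac{\epsilon b^{2m}}{2-b^{m+1}}
=\frac\epsilon2+\frac\epsilon2\sum_{n\ge0}2^{-n-1}\frac{\epsilon b^{2n+2}}{1-b^{n+2}},
$$

where the second form follows by expanding $1/(2-b^{m+1})$ as a geometric series. The inequalities $(n+2)\epsilon b^{n+1}\le1-b^{n+2}\le(n+2)\epsilon$ and $b^{2n+2}\ge1-(2n+2)\epsilon$ give

$$
\frac1{n+2}-2\epsilon\le\frac{\epsilon b^{2n+2}}{1-b^{n+2}}\le\frac1{n+2}.
$$

As $\sum_{n\ge0}2^{-n-1}/(n+2)=2\ln2-1$, we obtain $\epsilon\ln2-\epsilon^2\le V\le\epsilon\ln2$. Together with $V\ge\epsilon/2$, this implies $0\le1/V-1/(\epsilon\ln2)\le2/\ln2<3$. ∎

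### Proof of Theorem 2

The idea is to follow the weight that one sample accumulates during its stay in the buffer, and to show that this weight has an exponential tail.

Assume $\kappa<\infty$. Set $p_k=0$ for $k\le0$ and $w_k=\sum_{i=0}^{\omega-1}p_{k-i}$. Let $\alpha_k=p_k/w_k$ for $1\le k\le K$, and $\alpha_k=0$ for $k>K$. Then $1/N_k=\int p_k\alpha_k$. For any bounded functions $F_k$, exchanging sums gives

$$
\sum_{j=1}^Kp_j\sum_{n=0}^{\omega-1}\alpha_{j+n}F_{j+n}=\sum_{k=1}^Kw_k\alpha_kF_k=\sum_{k=1}^Kp_kF_k.\tag{1}
$$

Define $c_n=(1-(n+1)/\omega)^+$ and $L_j=\sum_{n\ge0}c_n\alpha_{j+n}$. On pairs $(j,x)$ with $1\le j\le K$, let $\mathbb P$ have density $p_j(x)/K$ and let $\mathbb Q$ have density $p_{\max\{j-1,1\}}(x)/K$. Then $D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)=\kappa$. We regard $L=L_j(x)$ as a random variable on this space.

*An Exact Identity.* By the definition of $c_n$,

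$$
L_j-L_{j+1}=\alpha_j-\frac1\omega\sum_{n=0}^{\omega-1}\alpha_{j+n}.
$$

Multiply by $p_j/K$, sum over $j$ and integrate. Using (1) with $F_k\equiv1$, and $L_{K+1}=0$, we get

$$
\frac1K\sum_{k=1}^K\frac1{N_k}-\frac1\omega=\mathbb E_{\mathbb P}L-\mathbb E_{\mathbb Q}L+\frac1K\int p_1L_1.\tag{2}
$$

*The Tail of $L$.* This step is in the spirit of the Garsia–Neveu lemma for increasing processes [17]. Let $L_{j,n}=\sum_{l\ge n}c_l\alpha_{j+l}$. Since $c_l$ is nonincreasing, $L_{j,n}\le L_{j+n}$. For $t\ge0$, telescoping gives

$$
(L_j-t)^+=\sum_{n=0}^{\omega-1}\big[(L_{j,n}-t)^+-(L_{j,n+1}-t)^+\big]\le\sum_{n=0}^{\omega-1}\alpha_{j+n}\mathbf 1\{L_{j+n}>t\}.
$$

Let $\psi(t)=\mathbb E_{\mathbb P}(L-t)^+$. By (1) with $F_k=\mathbf 1\{L_k>t\}$, we have $\psi(t)\le\mathbb P(L>t)$. The function $\psi$ is Lipschitz, with derivative $-\mathbb P(L>t)$ almost everywhere. Hence

$$
\ell:=\mathbb E_{\mathbb P}L=\psi(0)\le1,\qquad\psi(t)\le\ell e^{-t}.\tag{3}
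$$

*Change of Measure.* For $\lambda>0$, Taylor's formula and (3) give

$$
\mathbb E_{\mathbb P}e^{-\lambda L}=1-\lambda\ell+\lambda^2\int_0^\infty e^{-\lambda t}\psi(t)\,dt\le1-\frac{\lambda\ell}{1+\lambda}.
$$

The function $\lambda\ell+\ln(1-\lambda\ell/(1+\lambda))$ is nondecreasing in $\ell\in[0,1]$. Therefore

$$
\ln\mathbb E_{\mathbb P}e^{\lambda(\ell-L)}\le\lambda-\ln(1+\lambda)\le\lambda^2/2.
$$

The Donsker–Varadhan inequality $\mathbb E_{\mathbb Q}F\le D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^F$, applied to $F=\lambda(\ell-L)$, now gives

$$
\mathbb E_{\mathbb P}L-\mathbb E_{\mathbb Q}L\le\inf_{\lambda>0}\Big(\frac\kappa\lambda+\frac\lambda2\Big)=\sqrt{2\kappa}.
$$

The last term of (2) is at most $t/K+\psi(t)$ for every $t\ge0$. Taking $t=\ln K$ proves the inequality.

*The Gaussian Example.* Choose $\delta\in(0,1)$ with $-\ln(1-\delta)-\delta=\kappa_0$, and put $y_i=(1-\delta)^{-i}$. The distributions $P_k=\mathcal N(0,y_kI_2)$ have consecutive divergence $\kappa_0$. Their likelihood ratios depend only on $z=\|x\|^2/(2y_k)$, which is exponential with rate $y_i$ under $P_{k-i}$. Since $y_i=(y_i-y_{i-1})/\delta$,

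$$
\sum_{i\ge1}y_ie^{-zy_i}\le\frac1\delta\int_1^\infty e^{-zy}\,dy=\frac{e^{-z}}{\delta z}.
$$

By Jensen's inequality for the density $ze^{-z}$, whose mean is $2$,

$$
\frac1{N_k}\ge\delta\int_0^\infty\frac{ze^{-z}}{1+\delta z}\,dz\ge\frac\delta{1+2\delta}.
$$

Finally, $\kappa_0=\sum_{n\ge2}\delta^n/n\le\delta^2/(2(1-\delta)^2)$. Thus $N_k\le2+1/\delta\le3+1/\sqrt{2\kappa_0}$. ∎

### Proof of Theorem 3

*Arbitrary MDPs.* We adapt the composition and central limit arguments of [18, 12]. Under $Q_{i+1}$, the ratio $Z=q_i/q_{i+1}$ is a product of $T$ per-step ratios. Each such ratio $U$ lies in $[1-\epsilon,1+\epsilon]$ and has conditional mean $1$ given the past. For convex $\varphi$,

$$
\mathbb E[\varphi(zU)\mid\text{past}]\le\tfrac12\varphi(z(1-\epsilon))+\tfrac12\varphi(z(1+\epsilon)),
$$

and the right side is convex in $z$. Backward induction gives $\mathbb E\varphi(Z)\le\mathbb E\varphi(Z_T)$, where $Z_T=\prod_{t=1}^T(1+\epsilon\xi_t)$ for independent uniform signs $\xi_t$.

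By the central limit theorem, $Z_T$ converges in law to $Z_\infty=e^{v\xi-v^2/2}$, with $\xi$ standard normal. These variables are nonnegative with mean $1$. Skorokhod's representation and Scheffé's lemma therefore give a coupling with $\delta_T=\mathbb E|Z_T-Z_\infty|\to0$.

Take an event $B$ with $y=Q_{i+1}(B)\in(0,1)$, and choose $c$ with $\Pr(Z_\infty>c)=y$. Then

$$
Q_i(B)\le cy+\mathbb E(Z-c)^+\le cy+\mathbb E(Z_\infty-c)^++\delta_T=\Phi(\Phi^{-1}(y)+v)+\delta_T.
$$

The resulting bound is trivial for $y\in\{0,1\}$. The map $u\mapsto\Phi(\Phi^{-1}(u)-v)$ is increasing and uniformly continuous on $[0,1]$. Inverting and iterating at most $\omega-1$ times gives

$$
W(B)\ge G(Q_0(B))-o(1),\qquad G(u)=\sum_{i=0}^{\omega-1}\Phi(\Phi^{-1}(u)-iv),
$$

uniformly over events, MDPs and policies. Here $G'(\Phi(z))=\sum_i\phi(z-iv)/\phi(z)$ is nondecreasing in $z$, so $G$ is convex and $I(G)=\Gamma(\omega,v)$. Lemma A.1(b) gives $\limsup_T1/N(T)\le\Gamma(\omega,v)$.

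*The Example.* The actions are $\pm1$, and the state records the time and the sum of the past actions. In every state, let

$$
\pi_{k-i}(+1|s)=\tfrac12(1+\epsilon)^{-i}.\tag{4}
$$

An update multiplies the probability $y\le1/2$ of action $+1$ by $1+\epsilon$. It multiplies the other probability by $1-\epsilon y/(1-y)\in[1-\epsilon,1]$. The policies are thus statewise $\epsilon$-clipped.

Let $\theta_i=1-(1+\epsilon)^{-i}=i\epsilon+O(\epsilon^2)$ and $S=\sum_ta_t$. Then

$$
\ln\frac{q_i}{q_0}=\sum_{t=1}^T\ln(1-\theta_ia_t)=-\theta_iS-\frac{T\theta_i^2}2+O(T\epsilon^3).
$$

Under $Q_0$ the actions are independent uniform signs. The ratios $q_i/q_0$ therefore converge jointly in law to $e^{iv\xi-i^2v^2/2}$. Since $\alpha=(\sum_iq_i/q_0)^{-1}\le1$, we get $1/N^{\mathrm{BH}}=\mathbb E_{Q_0}\alpha\to\Gamma(\omega,v)$.

*The Improvement.* Let only the final reward $Y$ be nonzero. Let $\pi$ agree with $\pi_k$, except that $\pi(a|s)=(1+\epsilon a)/2$ at the last step. Then $J(\pi)-J(\pi_k)=\epsilon\,\mathbb E_{Q_0}[a_TY]$. With $h=a_T$, the mean rewards $\tau h\alpha$ used to prove Proposition 1 depend only on $(S,a_T)$, and hence only on the last state and action. They are valid rewards for this MDP, so that lower bound applies. ∎

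### Proof of Theorem 4

*Arbitrary MDPs.* Let $\Lambda=\sum_{i=0}^{\omega-1}(1+\epsilon)^{-i}$. Clipping gives $\pi_{k-i}\ge(1+\epsilon)^{-i}\pi_k$. Hence $\beta\le1/\Lambda$ and $M_2\le M_1/\Lambda$. In every state, Cauchy–Schwarz gives $\int\pi_k\beta\,da\ge1/\omega$. Therefore $\int\pi_{k-i}\beta\,da\ge(1+\epsilon)^{-i}/\omega$, and $M_1\ge\Lambda/\omega$. It follows that $N^{\mathrm{step}}\ge\Lambda^2/\omega$. Each term of $\Lambda$ with $i<1/\epsilon$ is at least $1/e$, so $\Lambda\ge\min\{\omega,1/\epsilon\}/e$. This proves the first claim.

*The Example.* Cauchy–Schwarz also gives $N^{\mathrm{step}}\le\omega$, so we may assume $\zeta:=1/(\omega\epsilon)<1$. Let $\eta=\ln(1+\epsilon)$. If the log-odds of two actions change by at most $\eta$, both probability ratios lie in $[e^{-\eta},e^\eta]\subseteq[1-\epsilon,1+\epsilon]$.

The MDP has absorbing states $x_*,x_0,\dots,x_{\omega-1}$. With probability $\zeta$, it starts in $x_*$, where the policies are given by (4). Otherwise, it counts the occurrences of action $+1$ for $n$ steps, during which $\pi_{k-j}$ has log-odds $\eta j$. It then moves to $x_i$, where $i$ is the age whose action probability is nearest to the observed frequency. Set $T=n^2$. By the law of large numbers, as $n\to\infty$ the occupancy $d_i$ puts limiting mass $\zeta$ on $x_*$ and $1-\zeta$ on $x_i$. Since $\beta\le1$, the sums $M_1$ and $M_2$ converge to their values under these limiting occupancies, which we now bound.

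In $x_i$, give $\pi_{k-j}$ the log-odds

$$
z_{i,j}=\begin{cases}\eta\,(i/2-j),&j\le i,\\ \eta\min\{0,\,j-3i/2\},&j\ge i.\end{cases}
$$

These change by at most $\eta$ between consecutive ages. At least $\omega/2$ ages have $z_{i,j}\le0$, since this holds for all $j\ge i/2$. At least $\max\{i/2,\omega-i\}\ge\omega/3$ ages have $z_{i,j}\ge0$, since this fails only for $i/2<j<3i/2$. Both actions therefore satisfy $\sum_j\pi_{k-j}(a|x_i)\ge\omega/6$. As $z_{i,0}=-z_{i,i}=\eta i/2$,

$$
\sum_a\pi_{k-i}(a|x_i)\,\beta(x_i,a)\le\frac6\omega\sum_a\pi_{k-i}(a|x_i)\,\pi_k(a|x_i)\le\frac{12}\omega e^{-\eta i/2}.
$$

Since $1-e^{-\eta/2}\ge\epsilon/4$, the states $x_i$ together contribute at most $48\zeta$ to $M_1$.

The state $x_*$ contributes exactly $\zeta$ to $M_1$. Its contribution to $M_2$ is

$$
\zeta\sum_a\pi_k(a|x_*)\,\beta(x_*,a)\ge\frac\zeta{2\Lambda}\ge\frac{\zeta\epsilon}4.
$$

Hence

$$
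\lim_{n\to\infty}N^{\mathrm{step}}\le\frac{(49\zeta)^2}{\zeta\epsilon/4}=\frac{9604}{\omega\epsilon^2},
$$

and a sufficiently large finite $n$ proves the second claim. ∎
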